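# A Short Proof of Exact Recovery for CRYSTAL in Binary Latent Feature Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binary latent feature models describe each row of a data matrix by a subset of $K$ hidden features. The main theorem of Gu, Huang and Xu (2026) states that their spectral method, CRYSTAL, recovers all of these subsets with high probability. We give a short proof under weaker signal and noise conditions. The sample embedding is compared with the parallelotope spanned by its own pure rows. An exact identity gives the discrepancy, one count of walks bounds it, and the parallelogram law shows that the algorithm selects pure rows. Beyond elementary facts, we use only Wedin's inequality and a standard bound on the spectral norm of the noise. We also show that the companion theorem for models with intercepts fails as stated, and we derive a corrected version from the same lemmas.

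**Keywords:** Binary Latent Feature Models; Exact Recovery; Spectral Methods; Successive Projection; Moment Method.

## 1 Introduction

**Binary Latent Features and Exact Recovery.** Suppose we observe $R=A\Theta^\top+E$, where $A\in\{0,1\}^{N\times K}$ records the features of $N$ units, $\Theta\in\mathbb R^{J\times K}$ holds the loadings, and $E$ is independent noise. A row is *pure* if it has exactly one feature. CRYSTAL (Gu et al., 2026) computes the top-$K$ singular value decomposition $U\Lambda V^\top$ of $R$ and applies SCORE normalization (Jin, 2015) to $U$. It then selects rows $\widehat S$ by the successive projection algorithm (SPA; Araújo et al., 2001; Gillis and Vavasis, 2013) and rounds $UU_{\widehat S}^{-1}$. Theorem 1 of Gu et al. (2026) states that the result is $A$, up to the order of the columns, with high probability.

**Existing Analyses and Related Tools.** Gu et al. (2026) base their analysis on row-wise singular subspace perturbation theory, including a linear approximation of $U$. We know of no other proof of their theorem, and our comparison rests on the account in their main text, not their supplement. Such perturbation theory is usually developed by leave-one-out arguments (Abbe et al., 2020; Chen et al., 2021b). The usual analysis of SPA is a second substantial result, which tracks the residuals of imperfectly estimated vertices through the iterations (Gillis and Vavasis, 2013; Barbarino and Gillis, 2024).

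Another route to entrywise bounds expands eigenvectors in powers of the noise (Erdős et al., 2013; Eldridge et al., 2018; Mao et al., 2021), and we borrow this expansion. The closest bounds on such powers are those of Chen et al. (2021a) for asymmetric square noise, Yan and Levin (2025) for symmetrically distributed entries, and Tran and Vu (2025) for rectangular noise. Our count is a crude form of the walk encoding of Füredi and Komlós (1981). As in Chen et al. (2021a), the order of the moment decreases as the power grows. The use of strong convexity in SPA is due to Gillis and Vavasis (2013), and a midpoint form appears in Barbarino and Gillis (2024, Lemma 1).

**A Parallelotope Spanned by the Sample.** Let $S$ index one pure row for each feature. Then
$$UU_S^{-1}-A=(EV-AE_SV)(\Theta^\top V+E_SV)^{-1}.\tag{1}$$
A bound on the rows of $EV$ therefore makes the left side small for all such $S$ at once. When analyzing a step of SPA, we may then take the rows it has already selected as vertices. Their residuals are exactly zero, so no error passes from one step to the next.

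**Theoretical Contributions.** The proof consists of four short lemmas, all proved here. It needs no leave-one-out matrices, no rotation aligning sample and population subspaces, no perturbation bound for SCORE ratios, and no robustness theorem for SPA. It also removes the coherence and the condition number of $\mathbb ER$ from the signal requirement.

**Organization.** Section 2 describes the model and Section 3 recalls the algorithms. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material that follows the references.

## 2 Model and Population Geometry

For a matrix $M$, write $M_i$ for its $i$th row, $M_S$ for the rows indexed by $S$, and $\sigma_k(M)$ for its $k$th largest singular value. We use $\|\cdot\|$ for the Euclidean and spectral norms and set $\|M\|_{2,\infty}=\max_i\|M_i\|$.

Let $A$ and $\Theta$ have rank $K$, and let $R^*=A\Theta^\top=U^*\Sigma^*V^{*\top}$ be the compact singular value decomposition. A *pure set* is a tuple $S=(S_1,\dots,S_K)$ with $A_S=I_K$.

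Since $U^*$ and $A$ have the same column space, $U^*=AW^*$ for a square matrix $W^*$. This is the parallelotope geometry of Gu et al. (2026). The columns of $U^*$ are orthonormal, so $\|W^*\|\le1/\sigma_K(A)$ and
$$\sqrt{K/N}\le\|U^*\|_{2,\infty}\le\sqrt K/\sigma_K(A).\tag{2}$$
Denote the first columns of $U,U^*,W^*$ by $u_1,u_1^*,w^*$. Then $u_1^*=Aw^*$, and $w^*$ is a top eigenvector of $\Theta^\top\Theta A^\top A$.

## 3 The CRYSTAL Procedure

### 3.1 Procedure without Intercepts

**Algorithm 1** (Gu et al., 2026).

1. Compute the top-$K$ singular value decomposition $U\Lambda V^\top$ of $R$, and set $X=U$.
2. Form the normalized rows $y_i=X_i/X_{i1}=(1,\widetilde y_i)$.
3. Select $K$ indices $\widehat S$ by SPA: at each step, take a $y_i$ farthest from the linear span of those already taken.
4. Return $\widehat A$, obtained by thresholding the entries of $XX_{\widehat S}^{\dagger}$ at $1/2$.

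Here $\dagger$ denotes the pseudoinverse, and ties are broken arbitrarily. The source describes Step 3 as SPA on the points $\widetilde y_i\in\mathbb R^{K-1}$. There are two standard ways to extract $K$ vertices in that dimension (Barbarino and Gillis, 2024, Section 2.1). One retains a constant coordinate, as above. The other replaces the first projection by a translation. Our results hold for both; see Remark S.1.

### 3.2 Procedure with Intercepts

When $\mathbb ER=\mathbf 1d^\top+A\Theta^\top$, the rows without features are removed first.

**Algorithm 2** (Gu et al., 2026).

1. Set $K_0=K+1$ if $\sigma_{K+1}(R)\ge\sigma_K(R)/2$, and $K_0=K$ otherwise. Let $U$ hold the top $K_0$ left singular vectors.
2. Let $i_0$ minimize $|U_{i1}|$. Given a threshold $\psi_0$, assign the zero profile to $\widehat S_0=\{i:|U_{i1}-U_{i_01}|\le\psi_0\}$.
3. Subtract the mean row of $U_{\widehat S_0}$ from the remaining rows to obtain $X$. Run Steps 2–4 of Algorithm 1 on $X$.

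## 4 Guarantees for Exact Recovery

Put $n=N+J$, $\kappa=\sigma_1(A)/\sigma_K(A)$ and $\nu=\max\{\|U^*\|_{2,\infty},\|V^*\|_{2,\infty}\}$. Let $\sigma>0$ bound the standard deviations of the entries of $E$. Fix constants $c_0,\gamma\ge1$. Below, $C$ is a sufficiently large constant. It and all implicit constants depend only on $c_0$ and $\gamma$.

**Assumption 1.** $\sigma_K(A)\sigma_K(\Theta)\ge C\sigma K^{5/2}\kappa^2\sqrt{n\log n}$.

**Assumption 2.** $\Delta:=\sigma_1(R^*)-\sigma_2(R^*)\ge C\sigma\kappa\sqrt{Kn}$.

**Assumption 3.** *The entries of $E$ are independent and centered. For each $(i,j)$ there is a centered variable $E'_{ij}$ with $|E'_{ij}|\le B$ and $\mathbb P(E'_{ij}\ne E_{ij})\le c_0n^{-22}$. Moreover, $B\nu\sqrt{\log n}\le c_0\sigma$.*

**Assumption 4.** *The matrix $A$ has no zero row. For a suitable sign of $u_1^*$, the entries of $w^*$ are positive and satisfy $w^*_{\max}\le\gamma w^*_{\min}$.*

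### 4.1 Recovery without Intercepts

**Theorem 1.** *Suppose that $A$ has a pure set and that Assumptions 1–4 hold. With probability $1-O(n^{-10})$, the output of Algorithm 1 satisfies $\widehat A\Pi=A$ for some permutation matrix $\Pi$.*

This contains Theorem 1 of Gu et al. (2026). Indeed, $n$ is within a factor of two of $N\vee J$, and each of their assumptions implies ours:

- Their Assumption 1 has the extra factor $\mu_1(\kappa^*)^2\ge1$, where $\mu_1=N\|U^*\|_{2,\infty}^2/K$ and $\kappa^*=\sigma_1(R^*)/\sigma_K(R^*)$.
- Their Assumption 2 has the extra factor $\mu_1K^2\kappa\ge1$.
- Their Assumption 3 has $\log^2(N\vee J)\max\{1,J^2/N^2\}$ in place of $\sqrt{\log n}$.
- Their Assumption 4 is the same condition on $w^*$. Its requirement $\min_iU^*_{i1}>0$ excludes zero rows.

### 4.2 Recovery with Intercepts

Theorem 3 of Gu et al. (2026) asserts exact recovery for Algorithm 2. However, the rank rule in Step 1 can discard the only direction that separates two features.

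**Proposition 1.** *There are arbitrarily large models with $K=2$ that satisfy the hypotheses of Theorem 3 of Gu et al. (2026), and for which Algorithm 2 fails with probability one for every $\psi_0$.*

Recovery holds if all $K+1$ directions are retained and the signal condition covers all of them. Write $A^{\mathrm{app}}=(\mathbf 1,A)$ and $\Theta^{\mathrm{app}}=(d,\Theta)$.

**Theorem 2.** *Suppose that $A$ has a zero row and a pure set. Suppose also that Assumptions 1–4 hold with $(A^{\mathrm{app}},\Theta^{\mathrm{app}},K+1)$ in place of $(A,\Theta,K)$. Run Algorithm 2 with $K_0=K+1$ and $\psi_0=w^*_{\min}/4$. With probability $1-O(n^{-10})$, it returns $A$ up to a permutation of the columns.*

## 5 Discussion

Two features of the problem keep the proof short. First, the profiles are binary, so every mixed row is separated from the vertices by a definite margin, and SPA can be analyzed by an exact induction. Second, the signal exceeds the spectral norm of the noise by a factor of $\sqrt{\log n}$, which is what a crude count of walks costs for each power of the noise.

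We have not optimized the powers of $K$ and $\kappa$, and we do not revisit the estimation and inference results of Gu et al. (2026). The threshold in Theorem 2 depends on the population parameters. A data-driven choice is not analyzed here.

# Supplementary Material

## S.1 Preliminaries

We may assume $n\ge3$. Since $\nu\ge n^{-1/2}$, Assumption 3 gives $B\sqrt{\log n}\le c_0\sigma\sqrt n$.

We may also assume $|E_{ij}|\le B$. To see this, take the pairs $(E_{ij},E'_{ij})$ to be independent, which leaves the law of $E$ unchanged. Then $E=E'$ with probability $1-O(n^{-20})$, and $\operatorname{Var}(E'_{ij})\le\sigma^2+c_0B^2n^{-22}=O(\sigma^2)$. Replace $E$ by $E'$ and enlarge $\sigma$ by a constant factor.

Define the symmetric $n\times n$ matrix
$$H=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}.$$
We use two published results.

**Spectral norm** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). Let a symmetric $n\times n$ matrix have independent centered entries on and above the diagonal, bounded by $B$ and with variances at most $\sigma^2$. Its norm exceeds $4\sigma\sqrt n+t$ with probability at most $n\exp(-ct^2/B^2)$, where $c>0$ is universal. Thus, with probability at least $1-n^{-10}$,
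$$\|E\|=\|H\|=O(\sigma\sqrt n).\tag{S.1}$$

**Wedin's inequality** (Wedin, 1972). For a suitable sign of $u_1$,
$$\|u_1-u_1^*\|\le4\|E\|/\Delta.\tag{S.2}$$
Neither algorithm's output depends on this sign, so we fix it accordingly.

## S.2 Row-wise Control of the Noise

**Lemma S.1.** *Let $x\in\mathbb R^n$ be a fixed unit vector, let $i\in[n]$, and put $\alpha=\max\{|x_i|,n^{-1/2}\}$. For $t\ge1$, even $p\ge2$ and $m=tp$,*
$$\mathbb E\,(H^tx)_i^p\le\alpha^p\Big(2\sqrt{nm}\,\max\{\sigma,\ B\sqrt m\,\|x\|_\infty\}\Big)^m.$$

*Proof.* Expand $(H^tx)_i^p$ as a sum over $p$-tuples of walks of length $t$ starting at $i$. Each term has one factor of $H$ for each of the $m$ steps and one factor of $x$ for each endpoint. Its expectation vanishes unless every undirected edge used is traversed at least twice. Consider only such tuples.

Read the walks in order, and list the vertices by first appearance as $v_0=i,v_1,\dots,v_r$. The $r$ steps that discover new vertices form a tree rooted at $i$, so $2r\le m$. The *shape* of the tuple records the index $j$ of the vertex $v_j$ reached at each step. A shape is determined by the positions of the discovering steps and the destinations of the others. Hence there are at most $\binom mr m^{m-r}$ shapes for each $r$.

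Fix a shape. Mark the first two traversals of each tree edge, leaving $q=m-2r$ steps unmarked. The product of the factors of $H$ has expected absolute value at most $\sigma^{2r}B^q$.

Let $p_j$ be the number of walks ending at $v_j$. A fully marked walk stays in the tree. If it ends at $v_j\ne i$, it uses one of the two marked traversals of the edge between $v_j$ and its parent. So at most two fully marked walks end at $v_j$. At most $q$ walks are not fully marked, and therefore
$$\sum_{j\ge1}(p_j-2)_+\le q.$$

Put $\beta=\sqrt n\|x\|_\infty\ge1$. For every integer $k\ge0$, we have $\sum_v|x_v|^k\le n^{1-k/2}\beta^{(k-2)_+}$. Summing the endpoint factors over all choices of $v_1,\dots,v_r$ thus gives at most
$$|x_i|^{p_0}\,n^{r-(p-p_0)/2}\beta^q\le\alpha^pn^r\beta^q.$$
Summing over shapes yields
$$\mathbb E\,(H^tx)_i^p\le\alpha^p\sum_{r\le m/2}\binom mr(\sigma\sqrt{nm})^{2r}(mB\beta)^{m-2r},$$
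and $\sum_r\binom mr\le2^m$ completes the proof. ∎

Set $L=C_1\sigma\sqrt{n\log n}$, where $C_1$ is sufficiently large in terms of $c_0$. The constant $C$ is chosen after $C_1$, so Assumption 1 gives $\sigma_K(R^*)\ge\sigma_K(A)\sigma_K(\Theta)\ge3L$.

**Lemma S.2.** *With probability $1-O(n^{-10})$, the bound (S.1) holds and*
$$\|E\|\le L,\qquad\|\Lambda^{-1}\|\le\frac1{2L},\qquad\|EV\|_{2,\infty}\le12L\|U^*\|_{2,\infty}.$$

*Proof.* The first two bounds follow from (S.1) and Weyl's inequality. Let
$$Y=\begin{pmatrix}U\\V\end{pmatrix},\qquad D=\begin{pmatrix}U^*&0\\0&V^*\end{pmatrix},\qquad\ell=\lceil\log n\rceil.$$

For each $1\le t\le\ell$, choose an even $p$ with $13\ell\le m=tp\le15\ell$. For a column $x$ of $D$, Assumption 3 makes the bound in Lemma S.1 at most $\alpha^p(L/e)^m$. By Markov's inequality, $|(H^tx)_i|\le\alpha L^t$ except with probability $e^{-m}\le n^{-13}$. Take a union bound over the at most $n^3$ triples $(i,t,x)$. Summing squares over the columns and using (2), we obtain, for all $i\le N$ and $t\le\ell$,
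$$\|(H^tD)_i\|\le L^t\sqrt{\|U^*_i\|^2+2K/n}\le\sqrt3\,L^t\|U^*\|_{2,\infty}.$$

The two blocks of $Y-HY\Lambda^{-1}$ are $R^*V\Lambda^{-1}$ and $R^{*\top}U\Lambda^{-1}$. Hence $Y=DT+HY\Lambda^{-1}$ for some matrix $T$. Since $D$ has orthonormal columns, $\|T\|\le\frac32\|Y\|\le3$. Iterating gives
$$HY=\sum_{t=1}^{\ell}H^tDT\Lambda^{1-t}+H^{\ell+1}Y\Lambda^{-\ell}.$$
The first $N$ rows of $HY$ form $EV$, so
$$\|EV\|_{2,\infty}\le6\sqrt3\,L\|U^*\|_{2,\infty}+\sqrt2\,L\,2^{-\ell}.$$
Finally, $2^{-\ell}\le n^{-1/2}\le\|U^*\|_{2,\infty}$ and $6\sqrt3+\sqrt2<12$. ∎

The rest of the argument is deterministic.

## S.3 The Sample Parallelotope

**Definition S.1.** Fix $\omega,b>0$, $g,\rho\ge1$ and $0<\delta<1/(32g^2\rho^2)$. A matrix $W$ with $K$ rows is a *frame* for $(X,A)$ if:

1. its first column $w$ has all entries in $[\omega,g\omega]$;
2. $b/\rho\le\sigma_K(W)\le\sigma_1(W)\le b$;
3. every row $z$ of $X-AW$ satisfies $|z_1|\le\delta\omega$ and $\|z\|\le\delta b$.

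With $\varepsilon=10^{-4}/(\gamma^3K\kappa^2)$, we use the parameters
$$\omega=w^*_{\min}/2,\qquad b=2/\sigma_K(A),\qquad g=3\gamma,\qquad\rho=3\kappa,\qquad\delta=g\sqrt K\varepsilon.$$
They are admissible because $32g^2\rho^2\delta\le0.7776$.

**Lemma S.3.** *Suppose that Assumptions 1–4 and the event of Lemma S.2 hold. Let $P\in\mathbb R^{K\times N}$ be any matrix with $PA=I_K$ whose rows have $\ell_1$ norm at most $2$. Then $W=PU$ is a frame for $(U,A)$.*

For Theorem 1, $P$ simply selects the rows of a pure set.

*Proof.* Put $\eta=\|EV\|_{2,\infty}$. By Lemma S.2, (2) and Assumption 1,
$$\eta\le\frac{12L\sqrt K}{\sigma_K(A)}\le\frac{\varepsilon\,\sigma_K(\Theta)}{12K}.$$
From $U\Lambda=RV$ and $PA=I_K$ we get the two halves of identity (1):
$$W\Lambda=\Theta^\top V+PEV,\qquad(U-AW)\Lambda=EV-APEV.\tag{S.3}$$

The matrix $V-E^\top U\Lambda^{-1}$ has its columns in the column space of $\Theta$, and $\|E^\top U\Lambda^{-1}\|\le1/2$. So every unit vector in the span of $V$ is within $1/2$ of that space, and $\sigma_K(\Theta^\top V)\ge\sigma_K(\Theta)/2$. Since $\|PEV\|\le2\sqrt K\eta$, it follows that $\sigma_K(W\Lambda)\ge\sigma_K(\Theta)/4$. The second matrix in (S.3) has rows of norm at most $3K\eta$. Therefore
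$$F:=UW^{-1}-A\quad\text{satisfies}\quad\|F\|_{2,\infty}\le12K\eta/\sigma_K(\Theta)\le\varepsilon.$$

*Singular values.* As $A$ has no zero row, $N\le\|A\|_{\mathrm F}^2\le K\sigma_1(A)^2$. Hence
$$\|F\|\le\sqrt N\varepsilon\le\xi:=\frac{\sigma_K(A)}{8\gamma\sqrt K}.$$
The matrix $W^{-1}$ has the same singular values as $UW^{-1}=A+F$, and these lie in $[\sigma_K(A)/2,\ 3\sigma_1(A)/2]$. This is property 2.

*First column.* We have $(A+F)(w-w^*)=u_1-u_1^*-Fw^*$. By (S.2), Assumption 2 and $\|Aw^*\|=1$,
$$\|u_1-u_1^*\|\le\xi/\sigma_1(A)\le\xi\|w^*\|.$$
Since $\|w^*\|\le\gamma\sqrt K\,w^*_{\min}$, we obtain $\|w-w^*\|\le4\xi\|w^*\|/\sigma_K(A)\le w^*_{\min}/2$. This gives property 1.

*Rows.* Each row of $U-AW$ has the form $z=F_iW$. Thus $|z_1|\le\varepsilon\sqrt K g\omega=\delta\omega$ and $\|z\|\le\varepsilon b\le\delta b$. This is property 3. ∎

## S.4 Successive Projection and Proof of Theorem 1

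**Lemma S.4.** *Let $A$ be a binary matrix with a pure set and no zero row. Suppose that $X_S$ is a frame for $(X,A)$ for every pure set $S$. Then Steps 2–4 of Algorithm 1 return $A$ up to a permutation of the columns.*

*Proof.* Properties 1 and 3 give $X_{i1}\ge(1-\delta)\omega>0$, so the normalization is defined. We show by induction that each step of SPA selects a pure row with a new feature.

Suppose the rows selected so far are pure, with distinct features forming a set $\mathcal T\subsetneq[K]$. Extend these rows to a pure set $S$. Let $W=X_S$, with first column $w$, and let $G=\operatorname{diag}(w)^{-1}W$ hold the normalized rows of $W$. Then
$$\|G\|\le b/\omega,\qquad\sigma_K(G)\ge s:=b/(g\rho\omega).$$

The next step maximizes $\|y_iQ\|$, where $Q$ projects orthogonally away from the selected rows. Put $h_k=G_kQ$ and $M=\max_k\|h_k\|$. We use three facts.

- **(a)** $h_l=0$ for $l\in\mathcal T$.
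- **(b)** $\|h_k-h_l\|\ge s$ whenever $k\notin\mathcal T$ and $l\ne k$. Indeed, $h_k-h_l$ is a combination of rows of $G$ in which $G_k$ has coefficient $1$.
- **(c)** $M\le2b/\omega$, and $\|zQ\|\le2\delta b$ for every row $z$ of $X-AW$. Both follow from $\|Q\|\le1$.

Define $\phi(x)=Mx_1-\|xQ\|$. This function is superadditive and positively homogeneous, and $\phi(G_k)\ge0$ for all $k$. If $\phi(X_i)>0$, then $\|y_iQ\|<M$. In that case row $i$ is not selected, because a row of $S$ attains $M$.

Consider a row $i$ that is not a pure row with a new feature. Recall that $A_iW=\sum_kA_{ik}w_kG_k$. If row $i$ has a feature $l\in\mathcal T$, then (a) and (b) give $M\ge s$, so
$$\phi(A_iW)\ge\omega\phi(G_l)=\omega M\ge\frac{\omega s^2}{4M}.$$
Otherwise it has two distinct features $k,l\notin\mathcal T$. The parallelogram law and (b) give $\|h_k+h_l\|^2\le4M^2-s^2$, so
$$\phi(A_iW)\ge\omega\phi(G_k+G_l)=\omega\big(2M-\|h_k+h_l\|\big)\ge\frac{\omega s^2}{4M}.$$
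In both cases, with $z=X_i-A_iW$, fact (c) yields
$$\phi(X_i)\ge\phi(A_iW)+\phi(z)\ge\frac{b}{8g^2\rho^2}-4\delta b>0.$$
This completes the induction.

After reordering, $\widehat S$ is therefore a pure set. Each row of $XX_{\widehat S}^\dagger-A=(X-AX_{\widehat S})X_{\widehat S}^\dagger$ has norm at most $\delta\rho<1/2$, so thresholding returns $A$. ∎

**Proof of Theorem 1.** On the event of Lemma S.2, Lemma S.3 shows that $U_S$ is a frame for $(U,A)$ for every pure set $S$. Apply Lemma S.4 with $X=U$. ∎

**Remark S.1** (Translated SPA). This variant first maximizes $\|\widetilde y_i\|$, and afterwards maximizes the distance to the affine hull of the selected rows. Its residuals also have the form $y_iQ$ with $Q$ linear. At the first step, $Q$ sets the first coordinate to zero. Later, $xQ=(x-x_1y^\circ)Q'$, where $y^\circ$ is the first selected row and $Q'$ projects orthogonally away from the differences of the selected rows. Facts (a) and (b) hold for the same reasons, and (c) follows from $\|y^\circ\|\le b/\omega$. The rest of the proof is unchanged.

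## S.5 Proofs for Models with Intercepts

**Proof of Proposition 1.** Let $N=4q$ and $J=3q$. Let $A$ contain each of the four binary profiles $q$ times. Let $\Theta$ contain each of the rows $(1.1,0.9)$, $(0.9,1.1)$ and $(0,0)$ exactly $q$ times, and put $d=\mathbf 1$. Take $E_{ij}$ independent and uniform on $\{\pm0.1\}$ when both $A_i=0$ and $\Theta_j=0$, and set $E_{ij}=0$ otherwise.

Write $a_\pm=A(1,\pm1)^\top$ and $\theta_\pm=\frac12\Theta(1,\pm1)^\top$. Then
$$R=R_0+a_-\theta_-^\top,\qquad R_0=\mathbf 1d^\top+a_+\theta_+^\top+E,$$
with $a_-^\top R_0=0$ and $R_0\theta_-=0$. The matrix $a_-\theta_-^\top$ has singular value $0.2q$. The nonzero singular values of $R_0-E$ are $q\sqrt{20\pm8\sqrt6}$, the smaller of which exceeds $0.63q$.

The hypotheses of the source theorem hold for large $q$. The loadings are nonnegative and of rank two, $d>0$, and all profiles occur. The signal and the eigengap are of order $q$, while $\sigma=B=0.1$ and the coherences and condition numbers are constant. The matrix $\Theta^{\mathrm{app}\top}\Theta^{\mathrm{app}}A^{\mathrm{app}\top}A^{\mathrm{app}}$ is $q^2$ times a fixed matrix with positive entries, so the Perron–Frobenius theorem gives their Assumption 5.

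Since $\|E\|\le0.1q$, we have $\sigma_2(R_0)>0.53q$ and $\sigma_3(R_0)\le0.1q$. Hence $\sigma_3(R)=0.2q<\sigma_2(R)/2$. Algorithm 2 takes $K_0=2$, and the columns of $U$ are left singular vectors of $R_0$. Profiles $(1,0)$ and $(0,1)$ have identical rows in $R_0$, and therefore in $U$. The algorithm cannot assign them different profiles. ∎

**Proof of Theorem 2.** Work on the event of Lemma S.2 for the appended model, and index the columns of $A^{\mathrm{app}}$ by $0,\dots,K$. Let $S_0$ be the set of zero rows of $A$, and let $S$ be any pure set of $A$. Define $P$ by $P_0=|S_0|^{-1}\sum_{i\in S_0}e_i^\top$ and $P_k=e_{S_k}^\top-P_0$. Then $PA^{\mathrm{app}}=I_{K+1}$, so Lemma S.3 shows that $W=PU$ is a frame for $(U,A^{\mathrm{app}})$.

For $i\in S_0$, the entry $U_{i1}$ is within $\delta\omega$ of $w_0\ge\omega$. For $i\notin S_0$, it is at least $w_0+(1-\delta)\omega$. Since $\delta<1/32$ and $\psi_0=\omega/2$, we get $\widehat S_0=S_0$.

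The algorithm thus subtracts $W_0$ from the remaining rows. It follows that $X_S$ consists of the last $K$ rows of $W$, and that $X_i-A_iX_S=U_i-A_i^{\mathrm{app}}W$ for $i\notin S_0$. Deleting a row of the square matrix $W$ keeps the singular values in $[b/\rho,b]$. So $X_S$ is a frame for $(X,A_{[N]\setminus S_0})$ for every pure set $S$, and Lemma S.4 completes the proof. ∎
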